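# FIRST ORDER GAINS FROM SMOOTHING THE EMPIRICAL DISTRIBUTION FUNCTION IN THE PROKHOROV METRIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a positive density with $-\log f(x)\sim\kappa|x|^\alpha$ and with a polynomially bounded logarithmic derivative. The Prokhorov error of the convolution-smoothed empirical distribution function is determined to first order for every nonrandom smoothing sequence with negligible bias. If $f'$ has bounded variation, the best sequence multiplies the unsmoothed error by $2^{-1/(2\alpha)}$. We also find the exact asymptotic minimax risk over Hölder classes, of order $\beta>1$, of densities comparable to a smooth $f$. A kernel estimate attains it when $\beta\le2$. For regular power tails of index greater than one, smoothing improves the rate itself.

## 1. Introduction

Suppose that a sample $X_1,\dots,X_n$ is drawn from a distribution function (d.f.) $F$ with density $f$, and write $F_n$ for the empirical d.f. A nonrandom sequence of d.f.'s $W_n$ defines the smoothed estimates
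$$\hat F_n(x)=(F_n*W_n)(x)=\frac1n\sum_{i=1}^nW_n(x-X_i).\tag{1}$$
When $W_n$ has density $w(\cdot/b_n)/b_n$, we speak of the kernel estimate with kernel $w$ and bandwidth $b_n$.

Mack [10] showed that the centered process built from (1) is uniformly close to the ordinary empirical process under mild conditions. More general results of this kind are due to Yukich [17], van der Vaart [15] and Giné and Nickl [6]. Under quadratic loss the gain from smoothing is ordinarily of second order (Azzalini [2], Reiss [13], Golubev and Levit [7]). First order gains are known for band-limited densities and superkernels (Chacón, Monfort and Tenreiro [3]), and for Wasserstein distances in higher dimensions (Niles-Weed and Berthet [12]).

One of Mack's closing questions asks for the Prokhorov distance $\pi(\hat F_n,F)$. We know of no published answer. The closest work concerns the unsmoothed empirical measure: see Dudley [4] for metric spaces, Kersting [8] for the line, and Massart [11] for the cube. Our statements about $F_n$ itself serve for comparison, and no novelty is claimed for them.

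Here we ask a further question. *Is $F_n$ first order efficient in the Prokhorov metric and, if not, what is the smallest attainable error?* It is not efficient even for the normal law. For standard normal $F$ we shall see that
$$E\pi(F_n,F)\sim2^{-1/2}\frac{(\log n)^{1/4}}{n^{1/2}},\qquad \inf_WE\pi(F_n*W,F)\sim2^{-3/4}\frac{(\log n)^{1/4}}{n^{1/2}}.$$
For the logistic law, smoothing asymptotically saves half of the observations.

The reason is roughly as follows. At tolerance $\epsilon$, the fluctuations near $x$ which matter to $\pi$ have length about $f(x)$, up to logarithms. They leave unmatched mass $1/(4n\epsilon)$ per unit length throughout $\{f>n^{-1/2}\}$. A bandwidth $b$ removes the contribution of $\{f<b\}$.

Theorem 1 makes this precise for general $W_n$ and exponential-type tails. Theorem 2 gives the exact minimax constant among all estimators. Theorem 3 treats power tails.

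## 2. Main Results and Remarks

We identify d.f.'s with measures. We write $A^\epsilon$ for the closed $\epsilon$-neighbourhood of $A$, $|J|$ for the length of an interval, and $|\mu|$ for the variation measure of $\mu$. Intervals have the form $(a,b]$ unless shown otherwise, and $C$ denotes various constants. Put
$$\Delta_\epsilon(Q,G)=\sup_{A\text{ closed}}\{Q(A)-G(A^\epsilon)\},\qquad \pi(Q,G)=\inf\{\epsilon>0:\Delta_\epsilon(Q,G)\le\epsilon\}.$$
Since $\Delta_\epsilon$ is nonincreasing in $\epsilon$,
$$\min(\epsilon,\Delta_\epsilon)\le\pi\le\max(\epsilon,\Delta_\epsilon).\tag{2}$$

The first two theorems use the following condition, which holds for the normal, logistic and Laplace densities.

**(L)** $f>0$, $\log f$ is locally Lipschitz with $|(\log f)'(x)|\le C(1+|x|)^C$ a.e., and $-\log f(x)\sim\kappa|x|^\alpha$ as $|x|\to\infty$, for some $\kappa,\alpha>0$.

Let $L(t)$ be the Lebesgue measure of $\{f\ge t\}$. Put $L_n=L(n^{-1/2})$ and $r_n=(\log n/(2\kappa))^{1/\alpha}$. Under (L) we have $L(t)\sim2(\kappa^{-1}\log(1/t))^{1/\alpha}$ as $t\downarrow0$, so $L_n\sim2r_n$. Moreover
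$$f(zr_n)=n^{-|z|^\alpha/2+o(1)},\qquad F\{|x|>|z|r_n\}=n^{-|z|^\alpha/2+o(1)},\tag{3}$$
uniformly for bounded $z$.

**THEOREM 1.** *Assume* (L). *Let $\{W_n\}$ be any sequence of d.f.'s, let $Y_n,Y_n'$ be independent with d.f. $W_n$, and put*
$$\Lambda_n=E\,L\big(\max\{|Y_n-Y_n'|,\ n^{-1/2}\}\big).$$
*Then*
$$E\pi(\hat F_n,F)\ge(1-o(1))\left(\frac{\max\{\Lambda_n,L(n^{-1/4})\}}{4n}\right)^{1/2}.\tag{4}$$
*If the bias satisfies*
$$\int|f*W_n-f|=o\big((L_n/n)^{1/2}\big),\tag{B}$$
*then $(4n/\Lambda_n)^{1/2}\,\pi(\hat F_n,F)\to1$ in mean square.*

**COROLLARY 1.** *Assume* (L) *and that $f'$ has bounded variation. Let $w$ be a density with mean zero and finite variance, and let $b_n=O(n^{-1/4})$. Then the kernel estimate satisfies*
$$E\pi(\hat F_n,F)\sim\left(\frac{L(\max\{b_n,n^{-1/2}\})}{4n}\right)^{1/2}.$$

**COROLLARY 2.** *Under the same assumptions on $f$, with the infimum over all nonrandom d.f.'s $W$,*
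$$\inf_WE\pi(F_n*W,F)\sim\left(\frac{L(n^{-1/4})}{4n}\right)^{1/2}\sim2^{-1/(2\alpha)}E\pi(F_n,F).$$

The proofs use the upward truncated variation of a signed measure on an interval,
$$T_c(\mu;J)=\sup\sum_i\{\mu(I_i)-c\},\qquad c\ge0.$$
The supremum is over finite, possibly empty, families of disjoint intervals $I_i\subset J$. This quantity is jointly convex in $(\mu,c)$, and adding $\nu$ to $\mu$ changes it by at most $|\nu|(J)$. For a function $h$ on $[0,K]$, define $T_c(h)$ in the same way from the increments of $h$. We write $T_c^\Gamma(h)$ when the endpoints are restricted to a finite grid $\Gamma$.

Let $B$ be standard Brownian motion. Łochowski and Miłoś [9, Theorem 1] proved that, on $[0,1]$, $cT_c(B)\to1/2$ almost surely as $c\downarrow0$. By scaling, we can therefore fix grids $\Gamma_K\subset[0,K]$, $K=1,2,\dots$, so fine that
$$\bar T_c(h)=\tfrac12\{T_c^{\Gamma_K}(h)+T_c^{\Gamma_K}(-h)\}$$
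satisfies
$$K^{-1}\bar T_c(B)\to1/(2c)\quad\text{in probability as }K\to\infty,\text{ for every }c>0.\tag{5}$$
(Arrange this for rational $c$ and use monotonicity.) The function $\bar T_c$ is even, convex and Lipschitz in the grid values.

**LEMMA 1.** *Let $Q,G$ be probability measures, $G$ with density $g$. Let $J_j$ be finitely many disjoint intervals with union $S$.*

(i) *If $0\le c_j\le2\epsilon\inf_{J_j^\epsilon}g$ for all $j$, then for every finite signed measure $\mu$,*
$$\Delta_\epsilon(Q,G)\le\sum_j\{T_{c_j}(\mu;J_j)+c_j\}+|Q-G-\mu|(S)+|Q-G|(S^c).$$

(ii) *If $c_j\ge2\epsilon\sup_{J_j^\epsilon}g$ for all $j$, then $\Delta_\epsilon(Q,G)$ is at least $\sum_jT_{c_j}(Q-G;J_j)$ and at least $\sum_jT_{c_j}(G-Q;J_j)$.*

PROOF. (i) It suffices to consider compact $A$. Then $A^\epsilon$ is a finite disjoint union of intervals $[a_i-\epsilon,b_i+\epsilon]$, with $A\subset\bigcup[a_i,b_i]$. Hence
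$$Q(A)-G(A^\epsilon)\le\sum_i\{(Q-G)[a_i,b_i]-G[a_i-\epsilon,a_i]-G[b_i,b_i+\epsilon]\}.$$
Moving the $a_i$ slightly to the left, we may use $I_i=(a_i,b_i]$ instead, with arbitrarily small error. If $k_j$ of the $I_i$ meet $J_j$, then $\sum_i\mu(I_i\cap J_j)\le T_{c_j}(\mu;J_j)+k_jc_j$. At least $2k_j-2$ endpoints lie in $J_j$, and each of them contributes a subtracted term of at least $c_j/2$. Summing over $j$ gives (i).

(ii) Take disjoint intervals $I_i=(a_i,b_i]$, each inside some $J_j$. For the first bound, let $A$ be the union of their closures. For the second, let $A$ be the complement of the union of their interiors. Then $A^\epsilon$ misses each $(a_i+\epsilon,b_i-\epsilon)$, whose $G$-measure is at least $G(I_i)-c_j$. ∎

**LEMMA 2.** *Let the sample come from a continuous d.f. $G$, let $V$ be any d.f., and put $\mu=(F_n-G)*V$. For an interval $J$, put $p=(G*V)(J)$ and $v=(p+1/n)/n$. Then, for $c>0$,*
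$$ET_c(\mu;J)\le\frac p{2nc}+\frac{2p}{n^{1/2}},\tag{6}$$
$$\|T_c(\mu;J)\|_2\le C(v^{1/2}+v/c),\qquad\Big\|\sup_{I\subset J}|\mu(I)|\Big\|_4\le Cv^{1/2}.\tag{7}$$
*Here $I$ ranges over intervals, $\|\cdot\|_k$ is the $k$-th moment norm, and $C$ is absolute.*

PROOF. Let $d_1,\dots,d_m$ be the increments of a function $h$ on a grid $\Gamma$. We use a discrete form of the "lazy" approximating function in [9]. Put $u_0=0$, let $u_k$ be the point of $[0,c]$ nearest to $u_{k-1}+d_k$, and put $o_k=(u_{k-1}+d_k-c)_+$. Since $d_k\le u_k-u_{k-1}+o_k$, we have $T_c^\Gamma(h)\le\sum o_k$.

Let $\phi(u)=\int_0^u\min(t_+/c,1)\,dt$. Then $\phi(u_{k-1}+d_k)=\phi(u_k)+o_k$. Taylor's formula and summation give
$$T_c^\Gamma(h)\le\sum_k\phi'(u_{k-1})d_k+\frac1{2c}\sum_kd_k^2,\qquad0\le\phi'\le1.\tag{8}$$

Suppose first that $V$ is the unit mass at $0$. After a quantile transformation, we may replace $\mu$ on $J$ by $U(t)=U_n(t)-t$, $0\le t\le p$, where $U_n$ is the uniform empirical d.f. The process
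$$\mathsf M(t)=U(t)+\int_0^t\frac{U(s)}{1-s}\,ds$$
is a martingale with quadratic variation $U_n(t)/n$. The total variation of the integral on $[0,p]$ has second moment norm at most $n^{-1/2}\int_0^p(1-s)^{-1/2}ds\le2pn^{-1/2}$. Apply (8) to $\mathsf M$, take expectations and refine the grid. This proves (6).

The Burkholder–Davis–Gundy inequalities give $\|\sup_{t\le p}|\mathsf M(t)|\|_4\le Cv^{1/2}$ and $\|\sum d_k^2\|_2\le Cv$. With (8), this proves the first bound in (7). The second follows because
$$U(t)=\mathsf M(t)-(1-t)\int_0^t\mathsf M(s)(1-s)^{-2}ds,$$
so that $\sup|U|\le2\sup|\mathsf M|$.

For general $V$, convexity gives $T_c(\mu;J)\le\int T_c(F_n-G;J-y)\,dV(y)$, and likewise for the supremum. Now use the inequalities of Minkowski and Jensen. ∎

We record two consequences. By (8), for every grid in $[0,K]$ and every $q\ge0$,
$$ET_c^\Gamma(q^{1/2}B)\le qK/(2c).\tag{9}$$
By (6), if $(G*V)(J)\le D|J|\inf_{J^\epsilon}g$ and $c=2\epsilon\inf_{J^\epsilon}g>0$, then
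$$ET_c(\mu;J)+c\le\frac{D|J|}{4n\epsilon}+\frac{2(G*V)(J)}{n^{1/2}}+2\epsilon\inf_Jg.\tag{10}$$

Two kinds of partition will be used.

*Blocks.* Given $K$ and $\ell>0$, we fill an interval with blocks by laying down, from its left end, consecutive intervals
$$J_j=(x_j,x_j+Ks_j],\qquad s_j=\ell f(x_j),$$
as long as they fit. Put
$$\sigma_j=f(x_j)(\ell/n)^{1/2}=\frac{|J_j|}{K(n\ell)^{1/2}},\qquad\mu^{(j)}(u)=\frac{\mu(x_j,x_j+us_j]}{\sigma_j},\quad0\le u\le K.$$
Thus $T_{c\sigma_j}(\mu;J_j)=\sigma_jT_c(\mu^{(j)})$.

*Cells.* Under (L), fix $\kappa'\in(0,\kappa)$ and divide each $(k,k+1]$, $k\in\mathbb Z$, into $\lceil\exp(\kappa'|k|^\alpha)\rceil$ equal cells. The sum of $\sup_Jf$ over all cells $J$ is finite, and $\sup_Jf/\inf_Jf\to1$ as $J$ moves to infinity.

PROOF OF THEOREM 1. It suffices to show that every subsequence has a further subsequence along which the assertions hold.

*Step 1. Reductions.* Put $m_n=E\min(Y_n^2,1)$, and let $\varphi$ denote characteristic functions. Choose $u_0\in(0,1]$ with $|\varphi_F|\ge1/2$ on $[0,u_0]$. By Strassen's theorem [14], two laws at distance $\pi$ have a coupling whose coordinates differ by more than $\pi$ with probability at most $\pi$. So $|\varphi_Q-\varphi_F|\le3\pi(Q,F)$ on $[0,u_0]$.

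Taking $Q=\hat F_n$ and expectations gives $|1-\varphi_{W_n}|\le6E\pi(\hat F_n,F)$ there. Also $|1-\varphi_{W_n}|\le2\int|f*W_n-f|$ there. Integrating the real part over $[0,u_0]$, we get
$$m_n\le C\,E\pi(\hat F_n,F),\qquad m_n\le C\int|f*W_n-f|.\tag{11}$$
Inequality (4) is trivial when $E\pi>(L_n/n)^{1/2}$. We may therefore assume $m_n=O((L_n/n)^{1/2})$. Under (B) this holds with $o$ in place of $O$.

By Helly's theorem we may assume that
$$\Pr\{|Y_n-Y_n'|\le n^{-|z|^\alpha/2}\}\to q(z),$$
where $q$ is even and nonincreasing in $|z|$. At a continuity point $z\ne0$, the limit is unchanged if the threshold is multiplied by $n^{o(1)}$. Markov's inequality gives $q(z)=1$ for $|z|^\alpha<1/2$. By Fubini's theorem and (3),
$$\Lambda_n=\int_{\{f\ge n^{-1/2}\}}\Pr\{|Y_n-Y_n'|\le f(x)\}\,dx\sim\lambda r_n,\qquad\lambda=\int_{-1}^1q\ge2^{1-1/\alpha}.$$
In particular $\Lambda_n\ge(1-o(1))L(n^{-1/4})$.

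Set $\epsilon=(\Lambda_n/(4n))^{1/2}$, so that $n\epsilon^2\to\infty$. Replacing one observation changes $\pi(\hat F_n,F)$ and $\Delta_\epsilon=\Delta_\epsilon(\hat F_n,F)$ by at most $1/n$. By the Efron–Stein inequality [5], both have variance at most $1/n=o(\epsilon^2)$. In view of (2), it remains to prove
$$\liminf E\Delta_\epsilon/\epsilon\ge1,\qquad\text{and, under (B),}\quad\limsup E\Delta_\epsilon/\epsilon\le1.\tag{12}$$

Let $V_n$ be the law of $Y_n1\{|Y_n|\le1\}$, so that $|V_n-W_n|(\mathbb R)\le2m_n$. Put $\mu=(F_n-F)*V_n$ and
$$\rho_n(y)=\sup_{|x|\le2r_n}|f(x-y)/f(x)-1|.$$
By (L), $\rho_n\to0$ uniformly on $|y|\le n^{-1/8}$. By (3), $\rho_n\le n^{o(1)}$ on $[-1,1]$. Since $V_n\{|y|>n^{-1/8}\}\le n^{1/4}m_n$, we obtain
$$\int\rho_n\,dV_n\to0.\tag{13}$$

*Step 2. The limit on a block.* Fix $K$ and $\eta\in(0,1/3)$. Fill both components of $\{\eta r_n\le|x|\le(1-\eta)r_n\}$ with blocks, taking $\ell=\Lambda_n$. Then $\sigma_j=2\epsilon f(x_j)$. By (3), the block lengths are bounded by a negative power of $n$, and $\min_jn\sigma_j\to\infty$. By (L), $f/f(x_j)\to1$ on $J_j^\epsilon$, uniformly in $j$. If $j(z)$ is the index of the block containing $zr_n$, then for any numbers $a_j$,
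$$\frac1\epsilon\sum_j\sigma_ja_j=\frac{2r_n}{K\Lambda_n}\int a_{j(z)}\,dz.\tag{14}$$

Fix a continuity point $z$ of $q$ with $\eta<|z|<1-\eta$. Write $j=j(z)$ and $\xi_n=\mu^{(j)}$. For $I=(x_j+us_j,x_j+vs_j]$,
$$n\operatorname{Var}\mu(I)=\iint F\big((I-y)\cap(I-y')\big)\,dV_n(y)\,dV_n(y')-\{(F*V_n)(I)\}^2.$$
Divide by $n\sigma_j^2=f(x_j)s_j$. By (13), and because $s_j=n^{-|z|^\alpha/2+o(1)}$,
$$\operatorname{Var}\{\xi_n(v)-\xi_n(u)\}=E\big(v-u-|Y_n-Y_n'|/s_j\big)_++o(1)\to q(z)(v-u).$$
The independent centered summands of $\xi_n$ are bounded by $1/(n\sigma_j)\to0$. Hence on every finite grid $\xi_n$ converges in law to $q(z)^{1/2}B$. Second moments are bounded, so expectations converge uniformly over the 1-Lipschitz functions of the grid values.

*Step 3. The lower bound.* We have $(\hat F_n-F)^{(j)}=\xi_n+d_n+e_n$, where $d_n=(F*W_n-F)^{(j)}$ is nonrandom and
$$E\sup|e_n|\le4m_nE\sup|F_n-F|/\sigma_j=O\big(n^{-1/2}/f(x_j)\big)\to0.$$
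Step 2 therefore gives
$$E\bar T_{1+\eta}\big((\hat F_n-F)^{(j)}\big)=E\bar T_{1+\eta}\big(q(z)^{1/2}B+d_n\big)+o(1)\ge E\bar T_{1+\eta}\big(q(z)^{1/2}B\big)+o(1).$$
The inequality holds because $\bar T_{1+\eta}$ is even and convex and $B$ is symmetric. Apply Lemma 1(ii) with $c_j=(1+\eta)\sigma_j$, then (14) and Fatou's lemma:
$$\liminf\frac{E\Delta_\epsilon}\epsilon\ge\frac2\lambda\int_{\eta<|z|<1-\eta}K^{-1}E\bar T_{1+\eta}\big(q(z)^{1/2}B\big)\,dz.$$
By (5), the lower limit of the integrand as $K\to\infty$ is at least $q(z)/(2+2\eta)$. Letting $K\to\infty$ and then $\eta\to0$ proves the first half of (12).

*Step 4. The upper bound.* Assume (B). Let $\Gamma$ be an equally spaced grid in $[0,K]$ of mesh $\delta$, and let $\omega$ be the largest oscillation of $\xi_n$ between neighbouring grid points. By (7) and (13), $T_{1-\eta}(\xi_n)$ has bounded second moment, uniformly over the blocks, and $\limsup E\omega^4\le CK\delta$.

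On $\{\omega\le\eta\}$, rounding endpoints down to the grid shows that $T_{1-\eta}(\xi_n)\le T_{1-3\eta}^\Gamma(\xi_n)$. Use Step 2 and (9) on this event and the Cauchy–Schwarz inequality on its complement. Letting $\delta\to0$, we find
$$\limsup ET_{1-\eta}(\xi_n)\le\frac{q(z)K}{2(1-3\eta)}.$$
With $c_j=(1-\eta)\sigma_j$, formula (14) and the reverse Fatou lemma give
$$\limsup\frac1\epsilon\sum_{\text{blocks}}\{ET_{c_j}(\mu;J_j)+c_j\}\le\frac1{1-3\eta}+\frac4{K\lambda}.\tag{15}$$

Let $S=(-(1+\eta)r_n,(1+\eta)r_n]$. Outside the blocks, $S$ consists of $J_0=(-a,a]$, where $a$ is a large fixed integer, and four intervals of total length at most $7\eta r_n$. Cut these four intervals at the cell boundaries.

For large $a$ and $n$, (13) shows that (10) applies to each resulting piece with $D=2$. It applies to $J_0$ with a constant $D$ depending on $a$. We may take $a$ so large that the sum of $\inf_Jf$ over $J_0$ and all the pieces is at most $\eta$. Since $1/(4n\epsilon)=\epsilon/\Lambda_n$, the bounds (10) add up to at most
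$$(14\eta/\lambda+2\eta+o(1))\,\epsilon.\tag{16}$$

Finally, by (B), (3) and (11),
$$|\hat F_n-F-\mu|(S)\le\int|f*W_n-f|+4m_n=o(\epsilon),$$
$$E|\hat F_n-F|(S^c)\le2F\{|x|>(1+\eta)r_n-1\}+m_n=o(\epsilon).$$
Insert these bounds, (15) and (16) into Lemma 1(i). Letting $K\to\infty$ and $\eta\to0$ completes the proof of (12). ∎

PROOF OF THE COROLLARIES. Taylor's formula gives $\int|f*W_n-f|=O(b_n^2)$, so (B) holds. The variable $|Y_n-Y_n'|/b_n$ has a fixed law on $(0,\infty)$, and $L$ is slowly varying at $0$. Bounded convergence then gives $\Lambda_n\sim L(\max\{b_n,n^{-1/2}\})$, which is Corollary 1.

For Corollary 2, combine (4) with the choice $b_n=n^{-1/4}$, and apply Theorem 1 also to the unit mass at $0$. ∎

We now allow arbitrary estimators $Q$ with values in the probability measures on the line. Write $E_g$ for expectation when the sample has density $g$ and d.f. $G$. For $\beta>1$, let $k$ be the largest integer less than $\beta$, and put
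$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{\beta-k}}.$$

**THEOREM 2.** *Assume* (L), *let $\beta>1$, and let $\max(1,[f]_\beta)<M<\infty$. Let $\mathcal G$ be the class of densities $g$ with $f/M\le g\le Mf$ and $[g]_\beta\le M$. Then*
$$\inf_Q\sup_{g\in\mathcal G}E_g\pi(Q,G)\sim\left(\frac{L(n^{-1/(2\beta)})}{4n}\right)^{1/2}\sim\beta^{-1/(2\alpha)}E_f\pi(F_n,F).$$
*If $\beta\le2$, this value is attained asymptotically by the kernel estimate with any bounded symmetric density $w$ on $[-1,1]$ and $b_n=(nL_n^2)^{-1/(2\beta)}$.*

The lower bound comes from the next lemma, which does not need (L). It applies the Hájek–Le Cam argument (see [16, Chapter 8]) on each block, and combines the blocks by a product prior as in Assouad's method.

**LEMMA 3.** *For each $\eta\in(0,1)$ there are $K$ and a finite set $H\subset C_c^\infty(0,K)$ with the following property. Suppose that, for a density $f$ and numbers $\ell=\ell_n$, we have finite families of disjoint blocks such that*

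(a) *$\sum_j|J_j|\sim\ell$;*

(b) *$(n\ell)^{1/2}\min_jf(x_j)\to\infty$;*

(c) *$f/f(x_j)\to1$ uniformly on the $(\ell/n)^{1/2}$-neighbourhood of $J_j$, uniformly in $j$.*

*Then the functions*
$$g(x)=f(x)+(n\ell)^{-1/2}\sum_jh_j'\big((x-x_j)/s_j\big),\qquad h_j\in H,\tag{17}$$
*are densities for large $n$, they equal $(1+o(1))f$ uniformly, and for large $n$,*
$$\inf_Q\max_gE_g\pi(Q,G)\ge(1-\eta)(\ell/(4n))^{1/2}.$$

PROOF. For any fixed $H$, the first two assertions follow from (b) and (c). Define the loss
$$N(h)=\min\Big\{K,\ \inf_{c\ge0}\big[\bar T_c(h)+Kc/2\big]\Big\}.$$
It is bounded and Lipschitz in the grid values, and its sublevel sets are symmetric and convex. We claim that, uniformly in $Q$ and $g$,
$$\sum_j\sigma_jN\big((Q-G)^{(j)}\big)\le(2+o(1))\,\pi(Q,G).\tag{18}$$
By (a), $K\sum\sigma_j\sim(\ell/n)^{1/2}$. This proves (18) when $\pi\ge(\ell/(4n))^{1/2}$. Otherwise take $\pi<\epsilon<(\ell/n)^{1/2}$. By (c), Lemma 1(ii) applies with $c_j=(2+o(1))\epsilon f(x_j)$. The left side of (18) is then at most $\Delta_\epsilon+K\sum c_j/2\le(2+o(1))\epsilon$. Let $\epsilon\downarrow\pi$.

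We next choose $K$ and $H$. By monotonicity, (5) is uniform for $c\in[1/4,2]$. For $c\ge2$ the bracket in $N(B)$ is at least $K$, and for $c\le1/4$ it is at least $\bar T_{1/4}(B)$. Since $1/(2c)+c/2\ge1$, it follows that $N(B)/K\to1$ in probability. Passing to the bridge $B^\circ(u)=B(u)-uB(K)/K$ changes $N$ by at most $|B(K)|$. So we can fix $K$ with $EN(B^\circ)>(1-\eta)K$.

Choose $e_i\in C_c^\infty(0,K)$ whose derivatives form an orthonormal basis of the mean-zero functions in $L^2(0,K)$. For $\theta\in\mathbb R^d$, put $h_\theta=\sum_{i\le d}\theta_ie_i$. If $Z$ is standard normal in $\mathbb R^d$, then $h_Z\to B^\circ$ in law on the grid as $d\to\infty$.

Consider estimating $h_\theta$ from $\theta+Z$, with loss $N(a-h_\theta)$ and a centered normal prior of covariance $\tau^2I$. Anderson's inequality [1] says that translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. The Bayes risk is therefore $EN(\tau(1+\tau^2)^{-1/2}h_Z)$, which exceeds $(1-\eta)K$ for suitable $d$ and $\tau$.

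All risk functions in this problem are bounded by $K$ and have a common Lipschitz constant in $\theta$. Hence some finitely supported prior $p$ also has Bayes risk $\varrho>(1-\eta)K$. Let $H=\{h_\theta:p(\theta)>0\}$. We can write
$$\varrho=E\Psi\big((e^{\theta\cdot Z-|\theta|^2/2})_\theta\big),\qquad\Psi(y)=\inf_a\sum_\theta p(\theta)\,y_\theta\,N(a-h_\theta),$$
and $\Psi$ is nonnegative and continuous for $y\ge0$.

In (17), take $h_j=h_{\theta_j}$ with the $\theta_j$ independent with law $p$. Fix $j=j(n)$ and condition on the other parameters. The likelihood ratio of $\theta_j=\theta$ against $\theta_j=0$ is $\prod_i(1+\psi_\theta(X_i))$, where
$$\psi_\theta(x)=(n\ell)^{-1/2}h_\theta'\big((x-x_j)/s_j\big)/f(x)$$
on $J_j$, and $\psi_\theta=0$ elsewhere. Under $\theta_j=0$ we have $E\psi_\theta=0$, $\sup|\psi_\theta|\to0$ and $nE\psi_\theta\psi_{\theta'}\to\theta\cdot\theta'$. The likelihood ratios thus converge jointly in law to $(e^{\theta\cdot Z-|\theta|^2/2})_\theta$. Their law does not depend on the other parameters.

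Now $(Q-G)^{(j)}=(Q-F)^{(j)}-h_{\theta_j}$. So the prior average of $E_gN((Q-G)^{(j)})$ is at least the expectation of $\Psi$ at the likelihood ratios, and this is at least $\varrho-o(1)$. The bound is uniform in $j$, because $j(n)$ was arbitrary. Summing and using (18),
$$(2+o(1))\max_gE_g\pi(Q,G)\ge(\varrho/K-o(1))(\ell/n)^{1/2}.\qquad∎$$

PROOF OF THEOREM 2. *Lower bound.* Take $0<\eta<z<\beta^{-1/\alpha}$. Fill $\{\eta r_n\le|x|\le zr_n\}$ with blocks, using $\ell=2(z-\eta)r_n$. Conditions (a)–(c) follow from (L) and (3). The perturbations in (17) have disjoint supports, so
$$[g-f]_\beta\le C(n\ell)^{-1/2}(\min_js_j)^{-\beta}\le n^{(\beta z^\alpha-1)/2+o(1)}\to0.$$
These densities therefore belong to $\mathcal G$ for large $n$. Apply Lemma 3, and let $\eta\downarrow0$ and $z\uparrow\beta^{-1/\alpha}$. This gives the lower bound, since $L(n^{-1/(2\beta)})\sim2\beta^{-1/\alpha}r_n$.

*Upper bound.* Put $\beta_0=\min(\beta,2)$ and fix $z>0$ with $1/\beta<z^\alpha<\beta_0/\beta$. Let
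$$S=(-zr_n,zr_n],\qquad\epsilon=(|S|/(4n))^{1/2},\qquad b=(nL_n^2)^{-1/(2\beta)}.$$
Let $f_n$ be the kernel density estimate with bandwidth $b$ and a bounded kernel $w$ on $[-1,1]$ whose integral is $1$ and whose moments of orders $1,\dots,k$ vanish. Define $Q$ and an auxiliary d.f. $V$ as follows.

- If $\beta\le2$, take $w$ as in the theorem, $Q=\hat F_n$ and $V=W_n$.
- If $\beta>2$, let $V$ be the unit mass at $0$ and let $Q=F_n$ on $S$. On $S^c$, let $Q$ be $(f_n)_+\,dx$ rescaled to have mass $F_n(S^c)$. If $(f_n)_+$ vanishes a.e. there, keep $F_n$.

Put $\mu=(F_n-G)*V$. All the estimates below are uniform in $g\in\mathcal G$.

The pointwise bias of $f_n$ is $O(b^\beta)$, and $b^\beta r_n=O(n^{-1/2})$. For $zr_n\le|x|\le2r_n$, (3) gives
$$\operatorname{Var}f_n(x)\le n^{-1-(z^\alpha-1/\beta)/2+o(1)}.$$
The expected integral of $|f_n|+g$ over $|x|>2r_n$ is $o(n^{-1/2})$. Hence $E\int_{S^c}|f_n-g|=O(n^{-1/2})$. In both cases $|Q-G|(S^c)\le2\int_{S^c}|f_n-g|+|(F_n-G)(S^c)|$, and so
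$$E\{|Q-G-\mu|(S)+|Q-G|(S^c)\}=O(n^{-1/2})=o(\epsilon).\tag{19}$$

The class $\mathcal G$ is uniformly bounded, so the interpolation inequality for derivatives gives $[g]_{\beta_0}\le C$. Thus $0\le g(x+y)\le g(x)+g'(x)y+C|y|^{\beta_0}$. Taking $y=\pm g(x)^{1/\beta_0}$ shows that $g^{1/\beta_0}$ is Lipschitz with a uniform constant.

Use cells with $\kappa/\beta_0<\kappa'<\kappa$. The length of the cell at $x$ is $o(f(x)^{1/\beta_0})$ as $|x|\to\infty$. By the choice of $z$, also $b+\epsilon=o(\inf_Sf^{1/\beta_0})$.

Given $\eta>0$, partition $S$ into $J_0=(-a,a]$ and the pieces of cells outside $J_0$. By the preceding two paragraphs, for large $a$ and $n$ the bound (10) applies to these pieces with $D=1+\eta$. Treat $J_0$ and the last term of (10) as in Step 4 above. The sum $\Sigma=\sum_j\{T_{c_j}(\mu;J_j)+c_j\}$ then satisfies
$$E\Sigma\le\frac{(1+\eta)|S|}{4n\epsilon}+2\eta\epsilon+o(\epsilon)=(1+3\eta+o(1))\epsilon.$$
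Replacing one observation changes $\Sigma$ by at most $2/n$, so $\operatorname{Var}\Sigma\le2/n=o(\epsilon^2)$. By (2), Lemma 1(i) and (19), $E_g\pi(Q,G)\le(1+3\eta+o(1))\epsilon$. Let $\eta\downarrow0$ and $z\downarrow\beta^{-1/\alpha}$. For $\beta\le2$ the estimator does not depend on $z$, which proves the last assertion. ∎

**THEOREM 3.** *Let $\gamma>1$. Suppose that $f$ is absolutely continuous, $f(x)\asymp(1+|x|)^{-1-\gamma}$ on the line, $|f'|\le Cf$, and $f'$ has finite total variation $\mathrm{TV}(f')$. For $M>\max(1,\mathrm{TV}(f'))$, let $\mathcal H$ be the class of absolutely continuous densities $g$ with $f/M\le g\le Mf$ and $\mathrm{TV}(g')\le M$. Then*
$$\inf_Q\sup_{g\in\mathcal H}E_g\pi(Q,G)\asymp n^{-2\gamma/(4\gamma+1)}.$$
*The kernel estimate with any bounded symmetric density $w$ on $[-1,1]$ and $b_n=n^{-\gamma/(4\gamma+1)}$ attains this rate. In contrast, $\liminf n^{\gamma/(2\gamma+1)}E_f\pi(F_n,F)>0$.*

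PROOF OF THEOREM 3. Put $R=n^{1/(4\gamma+1)}$, $b=R^{-\gamma}$ and $\epsilon=b^2=(R/n)^{1/2}$. Cut $S=(-R,R]$ at the integers, and take $\mu=(F_n-G)*W_n$. The bounds (10) hold with a fixed $D$, and their sum is $O(R/(n\epsilon)+n^{-1/2}+\epsilon)=O(\epsilon)$. Also $\int|g*W_n-g|\le Cb^2$, and
$$E|\mu|(S^c)\le C\int_{|x|>R}\left(\frac{f(x)}{nb}\right)^{1/2}dx\le C(nb)^{-1/2}R^{(1-\gamma)/2}=C\epsilon.$$
Lemma 1(i) and (2) give the upper bound, uniformly on $\mathcal H$.

For the lower bound, use Lemma 3 with $\eta=1/2$ and $\ell=\delta R$, filling $[\ell,2\ell]$ with blocks. There are $O(\ell^{1+\gamma})$ blocks, with $s_j\asymp\ell^{-\gamma}$. For fixed $\delta$ we have $(n\ell)^{1/2}f(x_j)\asymp R^\gamma$, and (a)–(c) hold. The densities (17) satisfy
$$\mathrm{TV}(g'-f')\le C(n\ell)^{-1/2}\sum_js_j^{-1}\le C\delta^{2\gamma+1/2},$$
with $C$ independent of $\delta$. For a small fixed $\delta$ they belong to $\mathcal H$, and the lower bound follows.

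Finally, put $t=n^{1/(2\gamma+1)}$ and $\epsilon'=\delta t^{-\gamma}$, and let $A$ be the set of observations in $[t,2t]$. For small $\delta$,
$$F(A^{\epsilon'})\le nF_n(A)\cdot C\epsilon't^{-1-\gamma}=C\delta F_n(A)\le F_n(A)/2.$$
By (2), $\pi(F_n,F)\ge\min\{\epsilon',F_n(A)/2\}$. With probability tending to one, $F_n(A)$ exceeds a positive constant times $t^{-\gamma}$. ∎

**REMARKS.**

(a) In the setting of Corollary 1, take $b_n=n^{-1/4}/\log n$. The bias is then $o(n^{-1/2})$, so Theorem 2 of [10] gives $n^{1/2}\sup|\hat F_n-F_n|\to0$. Nevertheless $F_n$ needs asymptotically $2^{1/\alpha}$ times as many observations to reach the same Prokhorov risk.

(b) In the same setting, the order $b_n\asymp n^{-1/3}$ recommended under quadratic loss gives only the factor $(2/3)^{1/(2\alpha)}$. The bandwidth $n^{-1/5}$, used as an illustration in [10], is too large: by (11), its risk is at least of order $n^{-2/5}$.

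(c) Theorem 1 also covers smoothers with several scales. Suppose $f$ and $w$ are as in Corollary 1. Let $W_n$ give mass $p$ to $0$ and mass $1-p$ to the kernel with bandwidth $n^{-1/4}$. Then $\Lambda_n\sim p^2L_n+(1-p^2)L(n^{-1/4})$.

(d) The large parameter in Theorems 1 and 2 is a power of $\log n$. The limits may be approached slowly, and nothing is asserted about moderate samples.

## 3. Open Questions

The following points are not settled here.

(i) Can one estimator attain the constant of Theorem 2 for all $\beta>1$ simultaneously?

(ii) Is there an exact constant in Theorem 3? What is the minimax rate for $\gamma\le1$, in particular near the Cauchy law?

(iii) Which kernel is best for the second term in Corollary 1?

## References

[1] ANDERSON, T. W.: *The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities*, Proc. Amer. Math. Soc., **6** (1955), 170–176.

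[2] AZZALINI, A.: *A Note on the Estimation of a Distribution Function and Quantiles by a Kernel Method*, Biometrika, **68** (1981), 326–328.

[3] CHACÓN, J. E., MONFORT, P. and TENREIRO, C.: *Fourier Methods for Smooth Distribution Function Estimation*, Statist. Probab. Lett., **84** (2014), 223–230.

[4] DUDLEY, R. M.: *The Speed of Mean Glivenko–Cantelli Convergence*, Ann. Math. Statist., **40** (1969), 40–50.

[5] EFRON, B. and STEIN, C.: *The Jackknife Estimate of Variance*, Ann. Statist., **9** (1981), 586–596.

[6] GINÉ, E. and NICKL, R.: *Uniform Central Limit Theorems for Kernel Density Estimators*, Probab. Theory Related Fields, **141** (2008), 333–387.

[7] GOLUBEV, G. K. and LEVIT, B. Y.: *On the Second Order Minimax Estimation of Distribution Functions*, Math. Methods Statist., **5** (1996), 1–31.

[8] KERSTING, G. D.: *Die Geschwindigkeit der Glivenko-Cantelli-Konvergenz gemessen in der Prohorov-Metrik*, Math. Z., **163** (1978), 65–102.

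[9] ŁOCHOWSKI, R. M. and MIŁOŚ, P.: *On Truncated Variation, Upward Truncated Variation and Downward Truncated Variation for Diffusions*, Stochastic Process. Appl., **123** (2013), 446–474; arXiv:1109.0043.

[10] MACK, Y. P.: *Remarks on Some Smoothed Empirical Distribution Functions and Processes*, Bull. Inform. Cybernet., **21** (1984), 29–35.

[11] MASSART, P.: *About the Prohorov Distance between the Uniform Distribution over the Unit Cube in $R^d$ and Its Empirical Measure*, Probab. Theory Related Fields, **79** (1988), 431–450.

[12] NILES-WEED, J. and BERTHET, Q.: *Minimax Estimation of Smooth Densities in Wasserstein Distance*, Ann. Statist., **50** (2022), 1519–1540.

[13] REISS, R.-D.: *Nonparametric Estimation of Smooth Distribution Functions*, Scand. J. Statist., **8** (1981), 116–119.

[14] STRASSEN, V.: *The Existence of Probability Measures with Given Marginals*, Ann. Math. Statist., **36** (1965), 423–439.

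[15] VAN DER VAART, A. W.: *Weak Convergence of Smoothed Empirical Processes*, Scand. J. Statist., **21** (1994), 501–504.

[16] VAN DER VAART, A. W.: Asymptotic Statistics, Cambridge University Press, (1998).

[17] YUKICH, J. E.: *A Note on Limit Theorems for Perturbed Empirical Processes*, Stochastic Process. Appl., **33** (1989), 163–173.
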